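# It Can Get K Times Worse: How Sharing the Optimal Option Undoes Cooperation in Multi-agent UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much information about the optimal option can matter to $K$ agents who run the natural extension of the Upper Confidence Bound (UCB) rule on a network. We construct networks on which a group that shares only suboptimal rewards suffers the regret of $O(1)$ isolated agents. If the same group also shares the rewards of the optimal option, it suffers the regret of $(1-\varepsilon)K$ isolated agents. The extra information thus removes almost the entire benefit of cooperation, permanently and in the coefficient of $\log T$. The separation needs no oracle, since it also holds when agents use their own estimates to decide what to share. On a second family of networks the ordering is reversed, again by a factor of order $K$. This order is the largest possible. Finally, on every network of selectively sharing agents and for small reward gaps, finitely many genuine samples of the optimal option can drive the regret to its exact worst case, which is given by the independence number.

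## 1 Introduction

Agents that face a common bandit problem can divide the cost of exploration by exchanging observations. The simplest design gives each agent the UCB rule [2] and lets it treat received rewards as its own. Madhushani and Leonard [9] observed that this design can react badly to information about the optimal option. Such information shrinks that option's confidence bonus, which makes the other options more attractive. They recommended suppressing it, and warned that an adversary could exploit it.

Their theorem compares two upper bounds that differ by a term independent of the horizon. It therefore leaves open both the sign and the size of the true effect. We ask:

*By how much can information about the optimal option change the regret of a group?*

One might expect a lower-order effect, because every agent soon has far more samples of the optimal option than it needs. We show that the effect can be a factor of order $K$ in the leading term. An agent stops sampling an inferior option when its neighbors sample it often enough. A network can therefore sustain several divisions of labor, some with a few explorers and some with almost $K$. Information about the optimal option acts only briefly, but in that time it can decide which division the group keeps forever.

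**Related work** The paper [9] compares full sharing with suboptimal-only sharing by simulation on a complete graph. The paper [10] analyzes ComEx, a protocol in which an agent reports a reward only when its chosen option is not its empirical best. It proves upper bounds of the same order for ComEx and full sharing, in terms of the clique covering number. We show that the actual regrets can differ by a factor of order $K$ in either direction. In [6] the authors show that UCB with full sharing performs poorly on stars, and remedy this by changing the sampling rule. We keep the graph and sampling rule fixed. The paper [7] gives a two-player numerical example in which additional communication rounds raise regret. Harmful information is also known in traffic routing [1].

Our intuition comes from public goods games on networks [3]. There, maximal independent sets support equilibria, which are stable when every other agent has two contributing neighbors. The largest total equilibrium effort is the independence number [11]. We borrow the quadratic potential of these games from [4], the peeling method from [5, 9], and a layering argument from [8].

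**Key contributions** To our knowledge, these are the first leading-order separations between full sharing and the two selective rules.

- We prove that sharing the optimal option can raise group regret from that of $O(1)$ agents to that of $(1-\varepsilon)K$ agents. The baseline can be either oracle sharing or ComEx.
- We prove that withholding the same information can also cost a factor of order $K$.
- We determine, for every graph and in the limit of small gaps, the worst regret that an adversary can induce in a selectively sharing group using only genuine samples of the optimal option.

## 2 Mathematical Formulation

There are $K$ agents on an undirected graph $G$ with independence number $\alpha(G)$. There are two options, with means $\mu_1>\mu_2$ and gap $\Delta=\mu_1-\mu_2$.

**Assumption 1** *Rewards are independent draws from fixed distributions. A reward $X$ of option $i$ satisfies $\mathbb E e^{\lambda(X-\mu_i)}\le e^{\lambda^2/2}$ for all real $\lambda$.*

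Let $N_i^k(t)$ be the number of rewards of option $i$ that agent $k$ has drawn or received by time $t$. Let $\widehat\mu_i^k(t)$ be their average. Fix $\xi>1$ and write
$$\rho=\xi+1>2,\qquad L(t)=2\rho\log t,\qquad \ell(t)=L(t)/\Delta^2 .$$

**Definition 1 (Natural UCB Sampling Rule)** *Every agent chooses option 1 in round 1 and option 2 in round 2. In round $t+1\ge3$, agent $k$ chooses an option maximizing*
$$Q_i^k(t)=\widehat\mu_i^k(t)+C_i^k(t),\qquad C_i^k(t)=\sqrt{L(t)/N_i^k(t)} .$$

**Definition 2 (Communication Rules)** *In each round an agent either sends its choice and reward to all its neighbors or stays silent.*

- *Under rule* all*, every reward is sent.*
- *Under the oracle rule* sub*, exactly the rewards of option 2 are sent.*
- *Under rule* ex *(ComEx [10]), a reward is sent unless the chosen option had the strictly larger estimate before the round. The rewards of rounds 1 and 2, when no comparison is possible, are sent.*

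**Definition 3 (Gift)** *A gift of size $g$ consists of $g$ fresh independent rewards of option 1, added to an agent's observations before round 1.*

We say that an agent *probes* when it chooses option 2. Let $x_k(t)$ count the probes of agent $k$ up to time $t$. The group regret is $R(T)=\Delta\sum_kx_k(T)$. We study the normalized regret
$$\mathcal R(T)=\frac{\mathbb E R(T)}{2\rho\,\Delta^{-1}\log T}=\frac{\sum_k\mathbb E x_k(T)}{\ell(T)},$$
with a subscript naming the rule. For one isolated agent $\mathcal R(T)\to1$, so $\mathcal R$ measures regret in units of isolated agents.

## 3 Theoretical Results

We first record the possible range of $\mathcal R$. The proof, in Appendix A, uses standard arguments.

**Proposition 1 (Range of Group Regret)** *Fix any graph and reward distributions. If nothing is shared, or only option 1 is shared, then $\mathcal R(T)\to K$. Under each rule of Definition 2, with or without gifts,*
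$$1\le\liminf_{T\to\infty}\mathcal R(T)\le\limsup_{T\to\infty}\mathcal R(T)\le\alpha(G).$$

Our main result is that sharing the optimal option can carry a group across almost the whole interval from $1$ to $K$.

**Theorem 1 (Sharing the Optimal Option Can Undo Cooperation)** *Fix $\xi>1$ and $\varepsilon>0$. There is a constant $C$ such that, for every sufficiently large $K$, there are a connected graph on $K$ agents and a gap $\Delta=\Theta(\sqrt{(\log K)/K})$ with the following property. For all reward distributions with this gap and all $T\ge K$,*
$$\mathcal R_{\rm sub}(T)\le C,\qquad \mathcal R_{\rm ex}(T)\le C,\qquad \mathcal R_{\rm all}(T)\ge K/C .$$
*Moreover, $\liminf_{T\to\infty}\mathcal R_{\rm all}(T)\ge(1-\varepsilon)K$.*

Suppressing this information is not a safe remedy.

**Theorem 2 (Withholding the Optimal Option Can Undo Cooperation)** *Fix $\xi>1$. There is a constant $C$ such that, for every sufficiently large $K$, there are a connected graph on $K$ agents and a gap $\Delta=\Theta(\sqrt{(\log K)/K})$ with the following property. For all reward distributions with this gap and all $T\ge K^C$,*
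$$\mathcal R_{\rm all}(T)\le C,\qquad \mathcal R_{\rm sub}(T)\ge K/C,\qquad \mathcal R_{\rm ex}(T)\ge K/C .$$

The graphs are described in Section 4, and both theorems are proved in Appendix B.

**Corollary 1 (Worst-Case Effect)** *The supremum of $\limsup_T\mathcal R_{\rm all}(T)/\mathcal R_{\rm sub}(T)$ over connected graphs on $K$ agents and reward distributions is $\Theta(K)$. The same holds for the reciprocal ratio, and with* ex *in place of* sub*.*

**Proof of Corollary 1** Proposition 1 bounds each limiting ratio by $K$. Theorems 1 and 2 give the lower bounds. ∎

**Remark 1** *The gap in these theorems has the largest possible order. By Lemmas 1 and 2 below, $1\le\mathbb Ex_k(T)\le4\ell(T)+O(1)$ under every rule. A ratio of order $K$ at a horizon polynomial in $K$ therefore requires $\Delta=O(\sqrt{(\log K)/K})$.*

The next result applies to every graph. It is proved in Appendix C.

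**Theorem 3 (Power of a Truthful Adversary)** *Fix a graph $G$, a maximal independent set $I$, $\xi>1$ and $\varepsilon>0$. Let the agents use rule* sub *or* ex*, and give each member of $I$ a gift of size $\lceil\Delta^{-3}\rceil$. For all sufficiently small $\Delta$:*

1. *$\liminf_T\mathcal R(T)\ge|I|-\varepsilon$.*
2. *If every agent outside $I$ has at least two neighbors in $I$, then also $\limsup_T\mathcal R(T)\le|I|+\varepsilon$.*

**Remark 2** *With $|I|=\alpha(G)$, part 1 matches the upper bound of Proposition 1. On the complete bipartite graph with sides of sizes $2$ and $K-2$, the choice of recipients determines whether $\mathcal R$ ends up near $2$ or near $K-2$.*

## 4 The Separating Networks

The construction uses a small constant $\delta$ and a large prime $m$, both independent of $K$. Put
$$n=\Big\lfloor\frac{K-m^2}{\delta m+1}\Big\rfloor,\qquad \beta=\sqrt{\frac{\log n}{n}},\qquad \Delta=\sqrt\theta\,\beta ,$$
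with $\theta$ specified below. Divide the agents into a set $S$ of $m^2$ *scouts*, a set $A$ of size $n$, and a set $B$ of size $\delta mn+O(1)$. We call $A\cup B$ the *crowd*. Join every member of $A$ to every member of $B$.

Label the members of $A$, and those of $B$, as evenly as possible by the points of $\mathbb Z_m^2$. Identify the scouts with the $m^2$ non-vertical lines of this plane. Each such line has $m$ points, each point lies on $m$ such lines, and two lines share at most one point.

- **Graph $G^+$ (Theorem 1).** Join each scout to the members of $A\cup B$ whose labels lie on its line. Take $\theta=\rho+2$, so that $4<\theta<2\rho$.
- **Graph $G^-$ (Theorem 2).** Join each scout to the members of $B$ whose labels lie on its line. Make each label class of $B$ a clique. Take $\theta=1/4$.

Informally, the mechanism is as follows. After round 2, a scout holds about $\delta n$ samples of each option, while a crowd member holds at least $n$. The scouts are thus the first to need more samples of option 2, but they can produce only $O(1)$ per round.

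Under selective sharing, the crowd's bonus for option 1 decays slowly, over order $n$ rounds. The scouts have time to supply the whole crowd, and they remain its suppliers forever.

Under full sharing, that bonus collapses at once. The members of $B$ start probing before the scouts can supply them. Their samples flood the scouts, who never probe again.

In $G^+$ the second outcome is expensive, because $B$ is a large independent set. In $G^-$ it is cheap, because $B$ consists of $m^2$ cliques. There the first outcome is expensive, because it leaves the independent set $A$ without suppliers.

## 5 Discussion and Conclusion

The drawback suggested in [9] is real, and in the worst case it has the largest possible order. Information about the optimal option can decide who explores, and that decision need not be corrected over time. Theorem 2 shows that neither sharing nor suppressing this information is uniformly safe. Theorem 3 shows that authenticating rewards does not protect a group, since the adversary alters no reward and stops acting before play begins.

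The networks in Theorems 1 and 2 are designed for the purpose. Our constants are very large, and we report no simulations. The size of the effect on typical networks remains open. So does its size for a fixed gap as $K\to\infty$, when the horizon is unrestricted.

## A Preliminaries and Proof of Proposition 1

We realize the rewards by giving each agent an independent i.i.d. sequence for each option. Order the draws by round and then by agent. A *record* is a subsequence of the centered rewards in which the inclusion of each term is decided before it is drawn. An agent's observations of one option form a record under every rule considered here.

Let $W_N$ be the sum of the first $N$ terms of a record. Ville's inequality for the supermartingale $\exp(\lambda W_N-\lambda^2N/2)$ gives, for $y>0$,
$$\mathbb P(\exists N\ge d:\ W_N\ge yN)\le e^{-dy^2/2},\qquad \mathbb P(\exists N\le d:\ W_N\ge y)\le e^{-y^2/(2d)}. \tag{1}$$
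The same bounds hold for $-W_N$.

For $a\in(0,1)$, let $\zeta_k(a)\ge2$ be the first time from which
$$|\widehat\mu_i^k(t)-\mu_i|<a\,C_i^k(t),\qquad i=1,2, \tag{2}$$
holds forever. When (2) holds at time $t$, comparing the two indices gives
$$k\text{ probes in round }t+1\ \Longrightarrow\ \frac{1+a}{\sqrt{N_2^k(t)}}>\frac1{\sqrt{\ell(t)}}+\frac{1-a}{\sqrt{N_1^k(t)}}, \tag{3}$$
$$k\text{ does not probe in round }t+1\ \Longrightarrow\ \frac{1-a}{\sqrt{N_2^k(t)}}<\frac1{\sqrt{\ell(t)}}+\frac{1+a}{\sqrt{N_1^k(t)}}. \tag{4}$$

**Lemma 1 (Concentration)** *If $0<\gamma<\rho a^2$, then $\mathbb P(\zeta_k(a)>t)=O(t^{-\gamma})$. Also, the probability that (2) holds with $a=L(t)^{-1/3}$ for all $t\ge t_0$ tends to one as $t_0\to\infty$. Both statements are uniform in the graph, distributions, rule and gifts.*

**Proof of Lemma 1** Put $d=N_i^k(2)$. Under every rule, $d\le N_i^k(t)\le td$. Choose $\gamma<\gamma'<\rho a^2$ and $q=\rho a^2/\gamma'$. For times in $[u,2u)$, the possible counts are covered by $O(\log u)$ intervals $[v,qv]$. By (1), the probability of a violation within one interval is at most
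$$2\exp\big(-a^2L(u)/(2q)\big)=2u^{-\gamma'}.$$
Summing over $u=t,2t,4t,\dots$ proves the first claim. For the second, take $q=2$. The bound for $[u,2u)$ becomes $O(\log u)\exp(-L(u)^{1/3}/4)$, which is summable over dyadic $u$. ∎

Fix $a_0\in(0,1)$ with $\rho a_0^2>2$. Write $\zeta_k=\zeta_k(a_0)$ and $c_0=(1-a_0)^2/36$. Lemma 1 gives $\mathbb E\zeta_k\le\mathbb E\zeta_k^2\le C_0$, where $C_0$ depends only on $\rho$. For a set $F$ of agents, write $x_F=\sum_{k\in F}x_k$.

**Lemma 2 (Demand for Option 2)**

1. *If $t\ge\zeta_k$ and $k$ probes in round $t+1$, then $N_2^k(t)<4\ell(t)$. Hence $x_k(T)\le\zeta_k+4\ell(T)+1$. Under rule* all*, every clique $F$ satisfies $x_F(T)\le\sum_{k\in F}\zeta_k+4\ell(T)+|F|$.*
2. *If $t\ge\max\{2\zeta_k,8\}$, then $N_2^k(t)\ge c_0\min\{t,\ell(t)\}$.*
3. *Almost surely, as $t\to\infty$, $N_2^k(t)\ge(1-o(1))\ell(t)$, and $k$ probes in round $t+1$ only if $N_2^k(t)\le(1+o(1))\ell(t)$. In particular, $x_k(t)/\ell(t)\to1$ if $k$ receives only finitely many rewards of option 2.*

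**Proof of Lemma 2** The first assertion of part 1 follows from (3). The two bounds follow by considering the last probe to which that assertion applies.

Part 2 is immediate if $x_k(t)>t/8$. Otherwise $k$ does not probe in some round $u+1$ with $t/2\le u<t$. Then $N_1^k(u)\ge t/4$ and $\ell(u)\ge\ell(t)/2$. By (4),
$$\frac{1-a_0}{\sqrt{N_2^k(u)}}<\frac{6}{\sqrt{\min\{t,\ell(t)\}}},$$
which proves part 2.

For part 3, note that $x_k(t)=O(\log t)$ almost surely. Such a $u$ therefore exists for all large $t$, and $\ell(u)\sim\ell(t)$. Every $\zeta_k(a)$ is almost surely finite. Apply (3) and (4), and let $a\downarrow0$. ∎

**Proof of Proposition 1** Lemma 2(1) gives an integrable bound on $x_k(T)/\ell(T)$, so it suffices to prove the claims almost surely. The limit $K$ and the lower bound $1$ follow from Lemma 2(3).

Both estimates of every agent converge to the true means. Under each rule of Definition 2, all but finitely many probes are therefore reported. List the probes up to time $T$ chronologically. By Lemma 2(3), each is preceded by at most $(1+o(1))\ell(T)$ probes in its agent's closed neighborhood. We can thus color the probes greedily with $(1+o(1))\ell(T)$ colors so that probes of one color belong to distinct, nonadjacent agents. Each color is used at most $\alpha(G)$ times. ∎

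## B Proofs of Theorems 1 and 2

Put $M=\lceil1600\rho/c_0\rceil$. We choose $\delta$ small in terms of $\rho$, then $m$ large in terms of $\rho,\delta,\varepsilon$, and finally $K$ large. In particular, $\delta m\ge\max\{M,2/\varepsilon\}$, where we take $\varepsilon=1$ for Theorem 2. Asymptotic notation refers to $n\to\infty$ with these constants fixed, so $K=\Theta(n)$.

Both graphs have the following properties.

- Every crowd member has at least $n$ neighbors, and every member of $A$ has at least $Mn$.
- A scout has $\delta n+O(1)$ neighbors in $B$. Its closed neighborhood has size between $\delta n/2$ and $2\delta n$.
- The closed neighborhoods of two scouts share at most $2\delta n/m$ agents.

We also use $1/4\le\theta<2\rho$ and $\ell(n^c)=2\rho cn/\theta$.

For each rule we analyze an opening period of length $t_0=\lfloor\tau n\rfloor$, where the constant $\tau\in(0,1)$ depends on the rule. Let $\mathcal E$ be the event that, for every agent $k$ and option $i$,
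$$\zeta_k\le t_0/2,\qquad\text{and}\qquad |\widehat\mu_i^k(t)-\mu_i|<\Delta/4\ \text{ whenever }N_i^k(t)\ge256n .$$
Lemma 1 with $\gamma=2$ and (1) give
$$\mathbb P(\mathcal E^c)\le O(Kn^{-2})+4Kn^{-8\theta}=O(1/n).$$

Let $U$ be a set of agents, and let $\mathcal F$ be a family of disjoint cliques outside $U$ such that every edge leaving one of the cliques ends in $U$. Under rule ex we require the cliques to be singletons. We call $(U,\mathcal F)$ *locked* if:

- every $k\in U$ is adjacent to all members of at least $M$ of the cliques;
- every $k\in U$ has $N_2^k(t_0)\ge Mn$;
- every clique member has received at most $3n$ rewards of option 2 from $U$ by time $t_0$.

**Lemma 3 (Persistence)** *On $\mathcal E$, if $(U,\mathcal F)$ is locked, then no member of $U$ probes after round $t_0$.*

**Proof of Lemma 3** Let $t\ge t_0$, and suppose that no member of $U$ has probed in rounds $t_0+1,\dots,t$. By Lemma 2(1), it suffices to show that $N_2^k(t)\ge4\ell(t)$ for all $k\in U$. This is immediate if $4\ell(t)\le Mn$.

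Otherwise $\ell(t)>400\rho n/c_0$. Since $\ell(n^2)\le16\rho n$, this implies $t\ge n^2$, and hence $\ell(t)\le t$. Lemma 2(2) now gives $x_F(t)\ge c_0\ell(t)-3n$ for each $F\in\mathcal F$.

Under rules all and sub, all these probes are reported. Under rule ex, an agent makes at most $(1+64\rho)n$ probes up to time $n^2$, by Lemma 2(1). From then on it has $N_1\ge256n$, so a probe can go unreported only while $N_2<256n$. Thus at most $(257+64\rho)n$ of its probes go unreported.

In every case, each clique has reported at least $c_0\ell(t)-200\rho n\ge c_0\ell(t)/2$ probes. Therefore $N_2^k(t)\ge Mc_0\ell(t)/2>4\ell(t)$ for $k\in U$. ∎

Let $\mathcal B$ be the family of connected components of the subgraph induced by $B$. These are singletons in $G^+$ and $m^2$ cliques in $G^-$. Let $\mathcal S$ be the family of single scouts. Let $D$ be the set of neighbors of scouts, so $D=A\cup B$ in $G^+$ and $D=B$ in $G^-$. Each member of $D$ is adjacent to $m$ scouts.

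**Lemma 4 (Opening under Rule all)** *For a suitable $\tau$, the following holds with probability $1-o(1)$ in $G^+$ and $1-O(1/n)$ in $G^-$. No member of $A$ probes in rounds $3,\dots,t_0$, and $(A\cup S,\mathcal B)$ is locked. In $G^+$, all but $o(n)$ members of $B$ also have $x_k(t_0)\ge t_0/3$.*

**Proof of Lemma 4** Take $y=(\sqrt{2\rho}-\sqrt\theta)/2$ in $G^+$ and $y=\sqrt2$ in $G^-$. In both cases $\sqrt\theta+y<\sqrt{2\rho}$. Choose $\eta\in(0,1)$, depending only on $\rho$, such that
$$\sqrt{2\rho/(1+4\eta)}>\sqrt\theta+y. \tag{5}$$
Set $\tau=\eta/m$ and work on $\mathcal E$.

From time 2 on, a member $k$ of $A$ holds at least $Mn$ samples of each option, and $Mn>\max\{256n,4\ell(n)\}$. Hence $Q_2^k(t)<\mu_2+3\Delta/4<Q_1^k(t)$ for $2\le t\le n$. So $A$ does not probe in rounds $3,\dots,t_0$. It follows that a member of $B$ receives at most $n+mt_0\le(1+\eta)n$ rewards of option 2 from $A\cup S$ by time $t_0$.

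For $k\in B$ and $t_0/2\le t\le t_0$, the reports from $A$ give $N_1^k(t)\ge n(t-1)$. Thus
$$Q_1^k(t)\le\mu_1+2C_1^k(t)=\mu_1+o(\beta). \tag{6}$$
This is where the shared rewards of the optimal option take effect.

Call $k\in B$ *regular* if $\widehat\mu_2^k(t)>\mu_2-y\beta$ for all $t\ge2$. By (1), this fails with probability at most $n^{-y^2/2}$. On $[t_0/2,t_0]$ we have $L(t)=(2\rho-o(1))\log n$. By (5) and (6), a regular agent probes after each such time at which $N_2^k(t)\le(1+4\eta)n$. A component $F\in\mathcal B$ of regular agents therefore satisfies
$$x_F(t_0)\ge\min\{3\eta n,\ |F|\lfloor t_0/2\rfloor\}. \tag{7}$$

In $G^+$, Markov's inequality shows that with probability $1-o(1)$ only $o(n)$ agents are irregular. By (7), each regular agent makes at least $t_0/3$ probes. Each scout then receives at least $\delta nt_0/6\ge Mn$ rewards of option 2.

In $G^-$, the members of a clique have identical observations. With probability $1-O(1/n)$, all $m^2$ cliques are therefore regular. Each has size $\Theta(n)$, so (7) gives $x_F(t_0)\ge3\eta n$. Each scout receives at least $3\eta mn\ge Mn$ rewards of option 2.

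Finally, in both graphs every member of $A\cup S$ is adjacent to at least $m\ge M$ whole components of $B$. ∎

**Lemma 5 (Opening under Rule ex)** *Take $\tau=\delta^{5/4}$. With probability $1-O(1/n)$ in $G^+$ and $1-o(1)$ in $G^-$, the crowd does not probe in rounds $3,\dots,t_0$, and $(D,\mathcal S)$ is locked.*

**Proof of Lemma 5** Consider an auxiliary process with the same reward sequences, in which the crowd is forced to choose option 1 silently in rounds $3,\dots,t_0$. The scouts follow their usual rules. We show that, with the stated probability, the forced behavior is what Definitions 1 and 2 prescribe. The two processes then agree through round $t_0$, by induction.

*Step 1: Few scouts have poor estimates.* Call a scout *bad* if, for some option, one of the following has absolute value at least $\delta n\Delta/8$:

(i) the sum of its centered observations at time 2;

(ii) a partial sum of at most $t_0$ of the subsequent centered rewards in its own sequence.

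Put $b=\lceil2048/\delta\rceil$ and take $m\ge12b$. Fix $b$ scouts and an option. The total of their sums in (i) is a linear combination of independent centered rewards. Its squared coefficients add up to at most
$$2\delta nb+2\delta nb^2/m\le4b\delta n .$$
The probability that all $b$ scouts are bad through (i), with a given sign, is therefore at most
$$\exp(-b\delta n\Delta^2/512)=n^{-b\delta\theta/512}\le1/n .$$
The events in (ii) are independent across scouts. Since $t_0\le\delta n$, (1) bounds the probability that all $b$ of them occur by $(2n^{-\delta\theta/128})^b=O(1/n)$.

There are four ways to be bad through (i), two through (ii), and $O(1)$ sets of scouts. With probability $1-O(1/n)$, fewer than $6b$ scouts are bad. We assume this below, and call the other scouts *good*.

*Step 2: Good scouts supply the crowd.* Throughout the opening, a good scout has $0<\widehat\mu_1-\widehat\mu_2<2\Delta$. After round 2 it therefore reports exactly its probes.

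Suppose it makes fewer than $t_0/8$ probes in rounds $3,\dots,t_0$. Then it chooses option 1 in some round $t+1$ with $3t_0/4\le t<t_0$. Let $p\le2\delta n$ be the size of its closed neighborhood. At time $t$ we have $N_2\le p+t_0/8$, $N_1\ge p+t_0/2$ and $L(t)\ge n\Delta^2$. For small $\delta$,
$$C_2-C_1\ge\sqrt n\,\Delta\,\frac{3t_0/8}{2(3\delta n)^{3/2}}\ge\frac{\delta^{-1/4}}{30}\Delta>2\Delta .$$
This contradicts its choice.

Each member of $D$ has at least $m/2$ good scouts as neighbors. It therefore receives at least $mt_0/16\ge Mn$ rewards of option 2, provided $m$ is large. Each scout receives at most $2\delta n$. So $(D,\mathcal S)$ is locked in the auxiliary process.

*Step 3: The crowd prefers option 1 and stays silent.* Put $\omega=(6b+1)\tau$, which is at most an absolute constant times $\delta^{1/4}$. After round 2, a crowd member $k$ obtains rewards of option 1 only from itself and from bad scouts. There are at most $\omega n$ of these. Its two counts at time 2 are equal and at least $n$, so
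$$C_2^k(t)-C_1^k(t)\le\sqrt{L(n)}\,\frac{\omega n}{2n^{3/2}}\le\sqrt\rho\,\omega\beta\qquad(2\le t\le t_0). \tag{8}$$

Let $\Gamma$ be the neighborhood of $k$. Include $k$ itself in $\Gamma$ exactly when the graph is $G^-$ and $k\in B$. Only $O(1)$ different sets $\Gamma$ occur, and each has size at least $n$. Let $Z_1$ be the average centered reward of $\Gamma$ in round 1. Let $Z_2(t)$ be the average centered reward of option 2 reported by $\Gamma$ up to time $t$.

Take $z=2$ in $G^+$ and $z=1/4$ in $G^-$, so that $z<\sqrt\theta$. Condition on round 1 and apply (1). Using $u_+^2/2\ge\lambda u-\lambda^2/2$ with $\lambda=z\beta/2$, we get
$$\mathbb P\big(\exists t:\ Z_2(t)-Z_1\ge z\beta\big)\le\mathbb Ee^{-n(z\beta+Z_1)_+^2/2}\le e^{-n\lambda z\beta+n\lambda^2}=n^{-z^2/4}. \tag{9}$$
The union over all $\Gamma$ has probability $O(1/n)$ in $G^+$ and $o(1)$ in $G^-$.

For each option $i$, the observations of $k$ that are not counted in $Z_i$ form a record. During the opening it has at most $\omega n$ terms. By (1), except with probability $O(n^{-2})$, the first $\omega n$ partial sums of this record are at most $2\sqrt\omega\,n\beta$ in absolute value, and $|Z_1|,|Z_2(t)|\le2\beta$ for all $t$. In that case
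$$|\widehat\mu_i^k(t)-\mu_i-Z_i|\le(2\sqrt\omega+2\omega)\beta\le4\sqrt\omega\,\beta .$$
Take a union bound over the crowd and exclude the events in (9). For every crowd member and all $2\le t\le t_0$,
$$\widehat\mu_1^k(t)-\widehat\mu_2^k(t)\ge(\sqrt\theta-z-8\sqrt\omega)\beta>\sqrt\rho\,\omega\beta ,$$
provided $\delta$ is small. By (8), option 1 has both the larger estimate and the larger index. The agent therefore chooses it and stays silent. ∎

**Lemma 6 (Opening under Rule sub)** *Take $\tau=\sqrt\delta$. There are nonnegative random variables $\zeta'_k$ with $\mathbb E\zeta_k'\le C_0$ for which the following holds in both graphs with probability $1-O(1/n)$. Every crowd member has $x_k(t_0)\le\zeta'_k$, and $(D,\mathcal S)$ is locked.*

**Proof of Lemma 6** Let $W_u^k$ be the centered partial sums of the sequence of agent $k$ for option 1. Let $\zeta_k'\ge2$ be the least integer such that $|W_u^k|<a_0\sqrt{uL(t)}$ for all $t\ge\zeta_k'$ and $1\le u\le t$. These variables are independent, and the proof of Lemma 1 gives $\mathbb E(\zeta'_k)^2\le C_0$.

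By Chebyshev's inequality and (1), the following hold together with probability $1-O(1/n)$:

- the event $\mathcal E$ occurs;
- the sum of $\zeta'_k$ over the neighbors of each scout is at most $4C_0\delta n$;
- every crowd member has $\widehat\mu_2^k(t)\le\mu_2+2\beta$ for all $t\ge2$.

For a crowd member $k$ and $\zeta'_k\le t\le t_0$, we have $N_1^k(t)\le t$. Hence
$$Q_1^k(t)>\mu_1+(1-a_0)\sqrt{L(t)/t}\ge\mu_1+(1-a_0)\delta^{-1/4}\beta ,$$
whereas $Q_2^k(t)\le\mu_2+(2+\sqrt{2\rho})\beta$. For small $\delta$ the first index is larger, so $x_k(t_0)\le\zeta'_k$.

Each scout thus receives at most $4C_0\delta n\le c_0t_0/2$ rewards of option 2, again for small $\delta$. By Lemma 2(2) it holds at least $c_0t_0$, so it has made at least $c_0t_0/2$ probes. Each member of $D$ receives at least $mc_0t_0/2\ge Mn$ rewards of option 2, provided $m$ is large. ∎

For each rule, let *success* be the intersection of $\mathcal E$ with the event in the corresponding opening lemma. If success has probability $1-O(1/n)$, then Lemma 2(1) gives
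$$\mathbb E\Big[\mathbb I_{\{\text{failure}\}}\sum_kx_k(T)\Big]\le C_0K+O(1/n)\,K\,(4\ell(T)+1)=O(n+\ell(T)). \tag{10}$$
For $T\ge K$ we also have $n\le\ell(T)\le8\rho T$.

**Proof of Theorem 1** Use $G^+$. Under rules sub and ex, success has probability $1-O(1/n)$. On success, Lemma 3 shows that the crowd never probes after $t_0$. By Lemmas 5 and 6, its probes contribute $O(n)$ in expectation. By Lemma 2(1), the $m^2$ scouts contribute $O(\ell(T))$. Adding (10) proves both upper bounds.

Under rule all, success has probability $1-o(1)$. On success, Lemma 3 shows that each member of $B$ receives at most $3n$ rewards of option 2 in total. By Lemmas 4 and 2(2), all but $o(n)$ members of $B$ satisfy
$$x_k(T)\ge\max\Big\{\frac{t_0}3,\ \frac{c_0\ell(T)}{8\rho}-3n\Big\}=\Omega(\ell(T))$$
uniformly over $T\ge K$. Hence $\mathcal R_{\rm all}(T)=\Omega(K)$.

On success, Lemma 2(3) also gives $x_k(T)/\ell(T)\to1$ for every $k\in B$. By Fatou's lemma,
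$$\liminf_{T\to\infty}\mathcal R_{\rm all}(T)\ge(1-o(1))|B|=(1-o(1))\frac{\delta m}{\delta m+1}K\ge(1-\varepsilon)K. \qquad ∎$$

**Proof of Theorem 2** Use $G^-$. Under rule all, success has probability $1-O(1/n)$. On success, Lemmas 3 and 4 show that $A\cup S$ makes at most $n+m^2t_0$ probes in total. By Lemma 2(1), the $m^2$ cliques of $B$ contribute $O(n+\ell(T))$ in expectation. Adding (10) gives $\mathcal R_{\rm all}(T)=O(1)$.

Under rules sub and ex, success has probability $1-o(1)$. On success, $B$ never probes after $t_0$. Every member of $B$ is adjacent to a scout, and each scout receives at most $3n$ rewards of option 2. So $B$ reports at most $3m^2n$ probes in total. All neighbors of a member $k$ of $A$ lie in $B$, and Lemma 2(2) gives
$$x_k(T)\ge\frac{c_0\ell(T)}{8\rho}-3m^2n\ge\frac{c_0\ell(T)}{16\rho}$$
for $T\ge K^C$, if $C$ is large. Summing over the $n=\Theta(K)$ members of $A$ completes the proof. ∎

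## C Proof of Theorem 3

Fix a constant $\Lambda\ge625$. Here asymptotic notation refers to $\Delta\to0$, with $G$, $\xi$ and $\Lambda$ fixed. Put
$$t_0=\big\lceil\Delta^{-2}\sqrt{\log(1/\Delta)}\big\rceil,\qquad \lambda=\ell(t_0),\qquad t_1=\lceil\Lambda\lambda\rceil .$$
Then $t_0=o(\lambda)$, $\lambda=o(\Delta^{-3})$, and $\ell(t)=(1+o(1))\lambda$ on $[t_0,t_1]$. Let $H$ be the adjacency matrix of $G$ plus the identity. Write $x=(x_k)_k$ and $|x|=\sum_kx_k$.

*Step 1: A good event.* By Lemma 1, with probability $1-o(1)$ every $\zeta_k$ is at most $t_0/4$. Lemma 2(2) then gives $N_2^k(t_0)\ge c_0t_0$. We also have $N_1^k(t_0)\ge c_0t_0$. This is clear if $x_k(t_0)\le t_0/2$. Otherwise it follows from (3), applied at the last probe of $k$ up to time $t_0$.

Since $t_0\Delta^2\to\infty$, (1) and Lemma 1 show that the following hold with probability $1-o(1)$, for all agents and all $t\ge t_0$:

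- option 1 has the strictly larger estimate;
- (3) and (4) hold with $a=L(t)^{-1/3}=o(1)$.

We work on this event. After $t_0$, both rules report exactly the probes. Thus, for $t\ge t_0$,
$$(Hx)_k-Kt_0\le N_2^k\le(Hx)_k ,$$
and $N_1^k\ge\Delta^{-3}$ for $k\in I$, while $N_1^k\le t+Kt_0$ for $k\notin I$.

*Step 2: The recipients become the explorers.* Let $h(t)=(t^{-1/2}+\lambda^{-1/2})^{-2}$. This function is increasing and 1-Lipschitz. For $t_0\le t\le t_1$, (3) and (4) have the following consequences.

- A member $k$ of $I$ probes if $(Hx)_k\le\lambda-o(\lambda)$, and only if $(Hx)_k\le\lambda+o(\lambda)$.
- An agent $k\notin I$ probes only if $(Hx)_k\le h(t)+o(\lambda)$.

Up to time $\lambda/(2K)$ we have $(Hx)_k\le\lambda/2$, so the members of $I$ probe in every round after $t_0$. Every $k\notin I$ has a neighbor in $I$, which gives $(Hx)_k\ge x_k+t-t_0$. Since $h(t)\le t$, it follows that $x_k=o(\lambda)$ throughout this period.

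On $[\lambda/(2K),t_1]$ we have $h(t)\le\min\{t,\lambda\}-c\lambda$ for some $c=c(K,\Lambda)>0$. As long as nobody outside $I$ probes in this period, the members of $I$ have $x_k(t)\ge\min\{t,\lambda\}-o(\lambda)$. This prevents any probe outside $I$ in the next round. By induction,
$$x(t_1)=\lambda\,(\mathbf 1_I+o(1)). \tag{11}$$

*Step 3: Later behavior.* For $t\ge t_1$, write
$$s=\ell(t),\qquad s_1=\ell(t_1),\qquad Y=Hx-s\mathbf 1,\qquad e=5\Lambda^{-1/2}s_1^{1/3}s^{2/3}\le s/5 .$$
For small $\Delta$ we have $e\ge K$, and $s$ increases by at most one per round. We claim that, for all $t\ge t_1$,
$$Y_k\ge-e\ \text{ for every }k,\qquad Y_k\le e\ \text{ if }k\text{ probes in round }t+1. \tag{12}$$

Note that $as=L(t_1)^{-1/3}s_1^{1/3}s^{2/3}=o(e)$, uniformly in $t$. By (3), an agent that probes has $Y_k\le3as+Kt_0\le e$. With (11), this gives $x_k\le2s\le t/2$, and so $N_1^k\ge t/2$.

By (4), an agent that does not probe has
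$$Y_k\ge-2as-4s\sqrt{s/t}\ge-e+1 .$$
The last inequality uses $\sqrt{s/t}\le\sqrt{s_1/t_1}\,(s_1/s)^{1/3}$, which holds because $s^{5/3}/t$ is decreasing. Such an agent still has $Y_k\ge-e$ one round later. For an agent that probes, $Y_k$ does not decrease. Since (11) gives $Y_k(t_1)\ge-o(\lambda)$, (12) follows by induction.

Now suppose that every agent outside $I$ has two neighbors in $I$. As long as no such agent probes after $t_1$, (11) and (12) give $x_j\ge s-e-o(\lambda)$ for $j\in I$. Hence $Y_k\ge s-2e-o(\lambda)>e$ for $k\notin I$. So no agent outside $I$ ever probes again, and Lemma 2(3) gives $|x|/s\to|I|$. Off the good event, the same lemma gives $\limsup|x|/s\le K$. Taking expectations, with the integrable bound from Lemma 2(1), proves part 2.

*Step 4: The regret rate cannot recover.* Return to a general maximal independent set $I$. Consider the potential
$$\psi=s|x|-\tfrac12x^\top Hx .$$
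By (11), $\psi(t_1)/s_1^2=|I|/2+o(1)$. We have $s|x|-2\psi=x^\top Y$ and $|x|\le2Ks$, so (12) gives
$$|x|\ge2\psi/s-2Ke . \tag{13}$$

Let primes denote values at time $t+1$, and put $u=x'-x$ and $\sigma=s'-s\le1$. By (12) and (13),
$$\psi'-\psi=\sigma|x'|-u^\top Y-\tfrac12u^\top Hu\ \ge\ \frac{2\sigma\psi}{s}-2Ke\sigma-(e+K)|u| .$$
Using $\psi\le2Ks^2$ and $e\ge K$, we obtain
$$\frac{\psi'}{s'^2}\ge\frac{\psi}{s^2}-\frac{4Ke\,(\sigma+|u|)}{s^2}. \tag{14}$$

Over the rounds with $2^js_1\le s<2^{j+1}s_1$, the sum of $\sigma+|u|$ is at most $9K2^js_1$. The loss in (14) over these rounds is therefore at most $180K^2\Lambda^{-1/2}2^{-j/3}$. Summing over $j\ge0$ gives a total loss of at most $900K^2\Lambda^{-1/2}$.

Since $e/s\to0$ as $t\to\infty$, (13) yields
$$\liminf_{t\to\infty}\frac{|x(t)|}{\ell(t)}\ge|I|-o(1)-1800K^2\Lambda^{-1/2}$$
on an event of probability $1-o(1)$. Choose $\Lambda$ large and then $\Delta$ small. Fatou's lemma gives part 1, which completes the proof of Theorem 3. ∎
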